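# Mixing and Projection: A Short Proof of Optimal Hybrid Credit Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid Delay-aware Credit Assignment (Anonymous, 2026) blends REINFORCE with a learned hindsight estimator, using one mixing coefficient for each action–reward pair. Its main theorem identifies the coefficients that minimize the mean-squared error of the policy gradient. We give a short, self-contained proof under the hypotheses of the original proof. The differences between the two estimators form an orthogonal family, and the optimal coefficients are the coordinates of the REINFORCE error along that family. One projection thus replaces the expansion of the error and its optimization by calculus. The argument also isolates the exact conditions behind the result. We show by example that the theorem fails if either of its orthogonality hypotheses is dropped, and we shorten the proof of the companion theorem on delay conditioning.

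## 1 Introduction

REINFORCE (Williams, 1992) credits a reward to every action that came before it. Hindsight methods (Harutyunyan et al., 2019; Meulemans et al., 2023) instead average over the actions that could have led to the outcome. This can remove noise, but it relies on a learned and possibly inaccurate posterior. Hybrid Delay-aware Credit Assignment (HDCA; Anonymous, 2026) mixes the two estimators separately for each source time and delay. Its main result, stated there as Theorem 3.1.1 and proved as Theorem E.5.4, says that the best weight on the hindsight term is $V_\varepsilon/(V_\varepsilon+V_\Delta)$. Here $V_\varepsilon$ measures the removable noise and $V_\Delta$ the model error.

The HDCA paper is the closest work to this one and contains the only earlier proof of the per-pair theorem that we know (Appendix A discusses other prior work). Two features of that proof can be avoided.

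**(P1) Expanding around the oracle.** The hybrid is written as an oracle estimator plus two weighted errors per pair. Squaring produces four groups of terms, and the unknown weights are carried through every cross term.

**(P2) Optimizing afterwards.** The resulting quadratic must still be minimized, which is done with first and second derivatives.

We start from REINFORCE instead of the oracle. Each weight then multiplies a single vector, and these vectors are orthogonal, so the optimum is read off from two inner products per pair. Projection is the classical tool for choosing control variates (Glynn & Szechtman, 2002; Szechtman, 2006). Our contribution is to reduce the HDCA theorem to its orthogonal case.

**Contributions.** We prove the mixing theorem at full strength without invoking any lemma of the HDCA paper (Section 3.1, with the complete proof in Appendix B.1). The same proof gives necessary and sufficient conditions for its error identity. We also prove the other theorem of the HDCA main text in a few lines (Section 3.2), and test the hypotheses of the mixing theorem on a two-step task (Section 4).

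## 2 Background and Notation

A policy $\pi_\theta$ with $\theta\in\mathbb R^d$ acts in an MDP with a finite action set and horizon $T\ge2$, generating $(S_t,A_t,R_t)_{t=0}^{T-1}$. Write
$$g:=\nabla_\theta\,\mathbb E\Big[\sum_tR_t\Big],\qquad \ell_t:=\nabla_\theta\log\pi_\theta(A_t\mid S_t),\qquad \Pi:=\sum_t\ell_tR_t .$$
The outcome $U_k$ is any random variable that determines $R_k$; HDCA takes $U_k=R_k$.

Let $\mathcal I_T$ be the set of pairs $i=(t,z)$ with $0\le t<t+z\le T-1$. For each pair, put $X_i:=(S_t,U_{t+z})$. The hindsight posterior is $h_i^\star(a\mid X_i):=\mathbb P(A_t=a\mid X_i)$, and $\widehat h_i(a\mid X_i)$ is a fixed learned model of it. The temporal and oracle causal terms are
$$G_R^i:=\ell_tR_{t+z},\qquad G_{CD}^{\star,i}:=R_{t+z}\sum_a\Big(\frac{h_i^\star(a\mid X_i)}{\pi_\theta(a\mid S_t)}-1\Big)\nabla_\theta\pi_\theta(a\mid S_t).\tag{1}$$
The factor in parentheses is the *contribution coefficient*. The learned causal term $\widehat G_{CD}^i$ has $\widehat h_i$ in place of $h_i^\star$. The REINFORCE, oracle and hybrid estimators are
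$$G_R:=\Pi+\sum_iG_R^i,\qquad G_{CD}^\star:=\Pi+\sum_iG_{CD}^{\star,i},$$
$$\widehat G_H(\alpha):=\Pi+\sum_i\big[\alpha_i\widehat G_{CD}^i+(1-\alpha_i)G_R^i\big],$$
where the mixing vector $\alpha$ is deterministic.

Our inner products include the expectation: for random vectors, $\langle F,F'\rangle:=\mathbb E[F^\top F']$ and $\|F\|^2:=\langle F,F\rangle$. We write $F\perp F'$ when $\langle F,F'\rangle=0$. The objective is $\mathrm{MSE}(\alpha):=\|\widehat G_H(\alpha)-g\|^2$.

**Assumption 2.1 (Regularity).** *The policy is differentiable and positive, and the environment does not depend on $\theta$. The estimators above and their pair terms are square-integrable. The expected return may be differentiated under the expectation, giving*
$$g=\mathbb E\Big[\Big(\sum_t\ell_t\Big)\Big(\sum_kR_k\Big)\Big].\tag{2}$$

This is Assumption D.0.3 of Anonymous (2026).

## 3 Method

Section 3.1 turns the choice of mixing coefficients into a projection. Section 3.2 treats pooling over delays as the addition of independent noise.

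### 3.1 Optimal Mixing as a Projection

Define the temporal residual, the model error and the centered oracle by
$$\varepsilon_i:=G_R^i-G_{CD}^{\star,i},\qquad \Delta_i:=\widehat G_{CD}^i-G_{CD}^{\star,i},\qquad C:=G_{CD}^\star-\mathbb EG_{CD}^\star .$$
Set $V_\varepsilon^i:=\|\varepsilon_i\|^2$ and $V_\Delta^i:=\|\Delta_i\|^2$. As in HDCA, we suppose throughout that $V_\varepsilon^i>0$.

**Assumption 3.1.1 (Orthogonality).** *For every pair $i$:*

- *(A1) $C\perp\Delta_i$.*
- *(A2) $C\perp\varepsilon_i$, and for every $j\ne i$, both $\varepsilon_i$ and $\Delta_i$ are orthogonal to both $\varepsilon_j$ and $\Delta_j$.*

This is Assumption E.5.3 of Anonymous (2026). It appears in their formal statement, Theorem E.5.4, but not in the main-text version. Section 4 shows that the main-text version is false without it.

**Theorem 3.1.2 (Optimal per-pair mixing; Anonymous, 2026).** *Under Assumptions 2.1 and 3.1.1, let*
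$$\alpha_i^\star:=\frac{V_\varepsilon^i}{V_\varepsilon^i+V_\Delta^i}=\Big(1+\frac{V_\Delta^i}{V_\varepsilon^i}\Big)^{-1}\in(0,1].\tag{3}$$
*Then for every $\alpha\in\mathbb R^{\mathcal I_T}$,*
$$\mathrm{MSE}(\alpha)=\mathrm{MSE}(\alpha^\star)+\sum_i(V_\varepsilon^i+V_\Delta^i)(\alpha_i-\alpha_i^\star)^2.\tag{4}$$
*In particular, the MSE is a separable, strictly convex quadratic, and $\alpha^\star$ is its unique minimizer on $[0,1]^{\mathcal I_T}$. See Appendix B.1 for the proof.*

The idea is to work with the REINFORCE error and the differences between the two estimators,
$$Y:=G_R-g,\qquad D_i:=G_R^i-\widehat G_{CD}^i=\varepsilon_i-\Delta_i .$$
By the definition of the hybrid,
$$\widehat G_H(\alpha)-g=Y-\sum_i\alpha_iD_i.\tag{5}$$
Minimizing the MSE therefore means projecting $Y$ onto the span of the $D_i$. Intuitively, we would like to subtract $\varepsilon_i$ from REINFORCE but have only its corrupted copy $D_i$. Equation (3) is the familiar factor by which measurement error shrinks a regression slope (Fuller, 1987).

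The projection also shows how much of Assumption 3.1.1 is needed.

**Corollary 3.1.3 (Exact conditions).** *Under Assumption 2.1, with $\alpha^\star$ defined by Equation (3), Equation (4) holds for all $\alpha$ if and only if*
$$\langle D_i,D_j\rangle=0\ \text{ for all }i\ne j,\qquad \langle Y,D_i\rangle=V_\varepsilon^i\ \text{ for all }i.\tag{6}$$
*See Appendix B.2 for the proof.*

With $N=|\mathcal I_T|$, these are $N(N+1)/2$ scalar conditions, whereas Assumption 3.1.1 lists $2N^2$.

### 3.2 Delay Pooling as Added Noise

The second theorem of Anonymous (2026), stated as Theorem 3.2.1 and proved as Theorem F.4.1, concerns the detectability $\mathrm{SNR}_D(F):=(\mathbb EF)^2/\operatorname{Var}F$ of an estimated contribution coefficient.

Fix a time $t$, state $s$, action $a$, outcome $u$ and delay $z^\star$. Abbreviate $\pi:=\pi_\theta(a\mid s)$ and $h:=h^\star_{(t,z^\star)}(a\mid s,u)$. The *empirical coefficient* of a sample of actions is the relative frequency of $a$ divided by $\pi$, minus one.

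**Theorem 3.2.1 (Detectability of a localized contribution; Anonymous, 2026).** *Suppose that $h,\pi\in(0,1)$, that $h\neq\pi$, and that $h^\star_{(t,z)}(a\mid s,u)=\pi$ for all $z\ne z^\star$. Condition on $n$ delays, of which exactly $n\rho\ge1$ equal $z^\star$, and draw one action for each, independently, from the posterior at that delay. Let $\widehat w$ be the empirical coefficient of all $n$ actions, and $\widehat w_{z^\star}$ that of the actions at delay $z^\star$. Then*
$$\frac{\mathrm{SNR}_D(\widehat w_{z^\star})}{\mathrm{SNR}_D(\widehat w)}=1+\frac{(1-\rho)\,\pi(1-\pi)}{\rho\,h(1-h)}.\tag{7}$$
*Hence the ratio is greater than one exactly when $\rho<1$, and for fixed $h,\pi$ it is $\Theta(1/\rho)$ as $\rho\to0$. See Appendix B.3 for the proof.*

The original proof computes the mean and variance of both coefficients. Since $\mathrm{SNR}_D$ ignores scale, we can compare unnormalized sums instead. These have equal means, so only a ratio of variances remains.

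## 4 Diagnostic Examples

We test Assumption 3.1.1 on a task with $T=2$, and hence a single pair. The first action $A\in\{-1,1\}$ has probability proportional to $e^{\theta A}$, evaluated at $\theta=0$. It earns a constant reward $r$. The next state records $A$, and the policy there is uniform for every $\theta$. The final reward $R\in\{0,1\}$ satisfies $\mathbb P(R=1\mid A)=(1+bA)/2$, where $|b|<1$. We take $U=R$, and let $m$ be the mean action under the learned posterior at $R=1$.

**Table 1: Exact optimal mixing on the two-step task.** The values are derived in Appendix B.4.

| $(r,b,m)$ | (A1) | (A2) | Equation (3) | True minimizer |
|---|---|---|---|---|
| $(0,\,0,\,1/2)$ | holds | holds | $4/5$ | $4/5$ |
| $(0,\,1/2,\,0)$ | fails | holds | $3/4$ | $7/8$ |
| $(-1,\,0,\,0)$ | holds | fails | $1$ | $0$ |
| $(-1/8,\,1/2,\,0)$ | fails | fails | $3/4$ | $3/4$ |

The first row shows that the hypotheses can hold with an inaccurate model. The next two show that neither can be dropped. In the third row the model is exact, yet Equation (3) selects the worst coefficient in $[0,1]$. In the last row the two violations cancel, so Equation (6) is strictly weaker than Assumption 3.1.1.

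## 5 Conclusion

The optimal HDCA coefficients are the coordinates of an orthogonal projection. This gives their formula, their uniqueness and the cost of any other choice in one step. Like the original theorem, the result concerns deterministic coefficients under orthogonality conditions. It does not establish optimality of the ensemble-based coefficients that HDCA uses in practice.

## A Related Work

The best mixture of two estimators with a single weight goes back at least to Bates & Granger (1969). Oberst et al. (2023) review the case in which one estimator is biased, and Zhu et al. (2025) give a version for gradients. Ledoit & Wolf (2004) obtain a shrinkage weight of the same form as Equation (3) and interpret it as a projection. The Hilbert-space treatment of multiple control variates is developed by Glynn & Szechtman (2002) and Szechtman (2006). We borrow this viewpoint. Our $D_i$ need not have mean zero, so we use second moments where the control-variate literature uses covariances.

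Among hindsight methods, Harutyunyan et al. (2019) condition on future states or returns, and Meulemans et al. (2023) condition on rewarding outcomes. Zhang et al. (2021) learn to divide rewards between a Monte Carlo estimator and a hindsight-style estimator. Young (2019) proves unbiasedness by reading hindsight terms as conditional expectations. The two facts in Step 1 of our proof are thus known, and Anonymous (2026) obtains them within Proposition E.1.1 and Lemmas E.5.1–E.5.2. We rederive only what is needed. The change of method is in Step 2.

It is also known that improving each term of an estimator need not improve their sum. Young (2019) gives a task in which rewards cancel and exact hindsight increases variance; the third row of Table 1 uses the same mechanism. Zhao et al. (2026) show that control variates that are optimal term by term can be suboptimal for the full gradient.

## B Proofs

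### B.1 Optimal Per-Pair Mixing

*Proof of Theorem 3.1.2.*

**Step 1: decompose the REINFORCE error.** We use the identity $\sum_a\nabla_\theta\pi_\theta(a\mid s)=0$ twice.

First, it removes the $-1$ from Equation (1). Since $X_i$ determines $S_t$ and $R_{t+z}$,
$$G_{CD}^{\star,i}=R_{t+z}\sum_ah_i^\star(a\mid X_i)\,\nabla_\theta\log\pi_\theta(a\mid S_t)=\mathbb E[G_R^i\mid X_i].$$
So $\varepsilon_i$ has mean zero and is orthogonal to $\Delta_i$, which is a function of $X_i$.

Second, it says that $\ell_t$ has mean zero given the history before $A_t$. The integrand in Equation (2) equals $G_R+\sum_t\ell_t\sum_{k<t}R_k$. Averaging over $A_{T-1},\dots,A_0$ in turn, each given its history, deletes the extra summands one at a time. Hence $\mathbb EG_R=g$.

Centering both sides of $G_R=G_{CD}^\star+\sum_j\varepsilon_j$ now gives $Y=C+\sum_j\varepsilon_j$.

**Step 2: project.** By Assumption 3.1.1 and $\varepsilon_i\perp\Delta_i$, the vectors $C$, $(\varepsilon_i)_i$ and $(\Delta_i)_i$ are pairwise orthogonal. Therefore the $D_i=\varepsilon_i-\Delta_i$ are pairwise orthogonal, and
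$$\langle Y,D_i\rangle=V_\varepsilon^i,\qquad \|D_i\|^2=V_\varepsilon^i+V_\Delta^i .$$
The ratio of these two numbers is $\alpha_i^\star$, so $W:=Y-\sum_j\alpha_j^\star D_j$ is orthogonal to every $D_i$. By Equation (5) and Pythagoras' theorem,
$$\mathrm{MSE}(\alpha)=\Big\|W-\sum_i(\alpha_i-\alpha_i^\star)D_i\Big\|^2=\|W\|^2+\sum_i(\alpha_i-\alpha_i^\star)^2\|D_i\|^2,$$
which is Equation (4). □

### B.2 Exact Conditions

*Proof of Corollary 3.1.3.* Step 1 does not use Assumption 3.1.1, so $\|D_i\|^2=V_\varepsilon^i+V_\Delta^i$ always holds. Given Equation (6), the argument with $W$ in Step 2 applies unchanged.

Conversely, for every $\beta\in\mathbb R^{\mathcal I_T}$,
$$\mathrm{MSE}(\alpha^\star+\beta)-\mathrm{MSE}(\alpha^\star)=-2\sum_i\beta_i\langle W,D_i\rangle+\sum_{i,j}\beta_i\beta_j\langle D_i,D_j\rangle .$$
Equation (4) has no linear or mixed terms in $\beta$. It thus forces $W\perp D_i$ and $D_i\perp D_j$ for $i\neq j$. Then $\langle Y,D_i\rangle=\alpha_i^\star\|D_i\|^2=V_\varepsilon^i$. □

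### B.3 Detectability of a Localized Contribution

*Proof of Theorem 3.2.1.* Let $P$ be the sum of $\mathbf 1\{A_j=a\}-\pi$ over the samples $j$ at delay $z^\star$, and let $Q$ be the same sum over the other samples. Then $\widehat w_{z^\star}=P/(n\rho\pi)$ and $\widehat w=(P+Q)/(n\pi)$. The sums are independent, with $\mathbb EP\ne0$ and $\mathbb EQ=0$. Since $\mathrm{SNR}_D$ is scale invariant,
$$\frac{\mathrm{SNR}_D(\widehat w_{z^\star})}{\mathrm{SNR}_D(\widehat w)}=\frac{\operatorname{Var}(P+Q)}{\operatorname{Var}P}=1+\frac{n(1-\rho)\,\pi(1-\pi)}{n\rho\,h(1-h)}.\qquad\square$$

### B.4 Values in Table 1

In the two-step task, $\ell_0=A$, $\ell_1=0$, $\mathbb P(R=1)=1/2$ and $\mathbb E[A\mid R=1]=b$. The temporal, oracle and learned pair terms are $AR$, $bR$ and $mR$. Thus
$$\varepsilon=(A-b)R,\qquad \Delta=(m-b)R,\qquad C=rA+b\big(R-\tfrac12\big).$$
Both $\varepsilon$ and $\Delta$ vanish when $R=0$, so conditioning on $R=1$ gives
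$$V_\varepsilon=\frac{1-b^2}{2},\qquad V_\Delta=\frac{(m-b)^2}{2},$$
$$\langle C,\varepsilon\rangle=\frac{r(1-b^2)}{2},\qquad \langle C,\Delta\rangle=\frac{b(m-b)(2r+1)}{4}.$$
By Equation (5) and Step 1, the minimizer of the MSE over $\mathbb R$ is
$$\frac{\langle Y,D\rangle}{\|D\|^2}=\frac{V_\varepsilon+\langle C,\varepsilon\rangle-\langle C,\Delta\rangle}{V_\varepsilon+V_\Delta}.$$
In the four rows, the pair $\big(\langle C,\varepsilon\rangle,\langle C,\Delta\rangle\big)$ equals $(0,0)$, $(0,-\tfrac1{16})$, $(-\tfrac12,0)$ and $(-\tfrac3{64},-\tfrac3{64})$. The minimizers are therefore $4/5$, $7/8$, $0$ and $3/4$, all of which lie in $[0,1]$.
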